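# SHARP RATES FOR ADAPTIVE KERNEL LEARNING WITH RADIAL KERNELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Adank, introduced by Xu, Yu and Zhong, predicts by a weighted average of observed responses whose weights come from a learned kernel. For a radial $\alpha$-Hölder kernel on $[0,1]^d$, their main theorem bounds the excess risk by a multiple of $(\log n)^2n^{-2\alpha/(d+2\alpha)}$. We show that, under the same assumptions, the minimax risk is of order $\min\{1,(\sqrt d/n)^{2\alpha/(2\alpha+1)}\}$, uniformly in $n$ and $d$, and that Adank attains it with a suitable network. If the predictor has a bounded density of smoothness $\beta\ge0$, the minimax rate becomes $n^{-s/(s+1)}$ with $s=2\alpha+2\beta+d$, so the exponent improves with the dimension. For fixed $d$, one weighted average estimator attains all these rates, without tuning parameters or logarithmic losses.

## 1 Introduction

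Many nonparametric methods predict by averaging observed responses, and their accuracy depends on the kernel that supplies the weights. Xu et al. [2024] proposed to train this kernel as a neural network and named the method Adank. Their main result, Theorem 1 of that paper, concerns regression functions that satisfy

$$h_0(x)=\mathbb E\big[g(|x-X|)\,Y\big]\tag{1}$$

for an unknown $\alpha$-Hölder function $g$. It gives an excess risk of order $(\log n)^2n^{-2\alpha/(d+2\alpha)}$, which they describe as minimax optimal.

That exponent is the optimal one for an arbitrary Hölder function of $d$ variables, but (1) carries more information. The unknown function $g$ has only one variable. Averaging over spheres damps its oscillations, and does so more strongly in higher dimensions. Finally, $h_0$ enters both sides of (1), so any regularity gained on the left can be reused on the right. We determine what these three facts are worth.

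Our contributions are as follows.

- Under the assumptions of Xu et al. [2024], their training criterion and prediction rule, used with a radial network and a larger evaluating subset, have excess risk $O((\sqrt d/n)^{2\alpha/(2\alpha+1)})$. This improves the exponent for every $d\ge2$ and removes the logarithms for every $d$.
- For a bounded design density we obtain the rate $n^{-(2\alpha+d)/(2\alpha+d+1)}$, and faster rates for smoother densities. The estimator needs no knowledge of the density or of any smoothness parameter. It requires only a bounded conditional second moment of $Y$.
- We prove matching lower bounds in all cases, including the uniform design. They hold even if the design distribution is revealed to the estimator.

Section 2 reviews related work. Section 3 defines the estimators, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Related works

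**Adank.** The model (1) and the estimator (2)–(3) below are due to Xu et al. [2024]. Theirs is the best risk bound that we know of for this model, and we know of no earlier lower bound.

**Networks for structured functions.** Networks avoid the curse of dimensionality when the regression function is a composition of low-dimensional maps (Schmidt-Hieber [2020]) or is radial (Mao et al. [2021]). In (1) the kernel is radial, but $h_0$ generally is not.

**Interaction kernels.** Wang et al. [2023] established the univariate minimax rate for recovering a radial interaction kernel from independent configurations of particles. Zucker et al. [2025] obtained it, up to logarithms, for attention-style interactions. These are the closest precedents for the exponent in our Theorem 1. There, each response is an average over observed particles. In (1) the average is over an unknown distribution and is weighted by the unknown regression function.

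**Kernels in operators.** Zhang et al. [2025] and Magnani et al. [2025] derive rates from observed input and output functions, under spectral decay and source conditions. Wang et al. [2026] relate this decay to the roughness of one-dimensional inputs. Our operator must itself be estimated. We derive its spectral decay from the design density and impose no source condition.

**Tools.** We use offset Rademacher averages (Liang et al. [2015]) and the smoothing property of spherical means (Stein [1993]). We also use the least squares variant of Vovk [2001] and Azoury and Warmuth [2001], with the leave-one-out analysis of Forster and Warmuth [2002]. Our ensemble is an instance of linear aggregation (Tsybakov [2003]).

Table 1: Excess risk under (1), for fixed $d$.

| Design | Xu et al. [2024] | Minimax rate (this paper) |
|---|---|---|
| Any density | $(\log n)^2n^{-2\alpha/(2\alpha+d)}$ | $n^{-2\alpha/(2\alpha+1)}$ |
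| Bounded density | same | $n^{-(2\alpha+d)/(2\alpha+d+1)}$ |
| Uniform | same | $n^{-(2\alpha+d+1)/(2\alpha+d+2)}$ |
| Bounded, $\beta$-smooth density | same | $n^{-(2\alpha+2\beta+d)/(2\alpha+2\beta+d+1)}$ |

## 3 Method

### 3.1 Notations

**Data and risk.** Let $Q=[0,1]^d$ and $D=\sqrt d$, and let $|\cdot|$ be the Euclidean norm. We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)\in Q\times\mathbb R$. The law of $X$ is $\mu$, the norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $h_0(x)=\mathbb E(Y\mid X=x)$. The excess risk of an estimator is $R(\hat h)=\mathbb E\|\hat h-h_0\|_\mu^2$.

**Smoothness.** For $\alpha>0$, let $\ell=\lceil\alpha\rceil$ and

$$[g]_\alpha=\sup_{r\ne r'}\frac{|g^{(\ell-1)}(r)-g^{(\ell-1)}(r')|}{|r-r'|^{\alpha-\ell+1}}.$$

For $\alpha\le1$ this is the Hölder condition of Xu et al. [2024]. For $\alpha>1$ their definition admits only constants, so we use this standard extension.

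With $\mathfrak Fu(\xi)=\int u(x)e^{-i\xi\cdot x}dx$, put

$$\|u\|_{(\beta)}^2=\sup_{t\ge0}\,(1+t)^{2\beta}\int_{|\xi|\ge t}|\mathfrak Fu(\xi)|^2d\xi .$$

For $\beta=0$ this is a multiple of the $L^2(\mathbb R^d)$ norm. For $\beta>0$ it is equivalent to the norm of the Besov space $B^\beta_{2,\infty}(\mathbb R^d)$, and it is dominated by the Sobolev $H^\beta$ norm.

**Polynomials.** The space of polynomials of degree less than $K$ is $\mathcal P_K\subset L^2[0,D]$, and $P_K$ is the orthogonal projection onto it.

### 3.2 Adank with a radial network

Split the sample into subsets $\mathscr I_1,\mathscr I_2$ of sizes $n_1,n_2$. Given a class $\mathcal F$ of kernels, Adank computes

$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\frac1{n_1}\sum_{i\in\mathscr I_1}\Big(Y_i-\frac1{n_1}\sum_{j\in\mathscr I_1}f(X_j,X_i)Y_j\Big)^2,\tag{2}$$

$$\hat h(x)=\frac1{n_2}\sum_{j\in\mathscr I_2}\hat f(X_j,x)Y_j.\tag{3}$$

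We feed the distance into one hidden layer:

$$\mathcal F_K=\Big\{f(y,x)=\sum_{k=-\ell}^{K-1}a_k\big(|x-y|-kD/K\big)_+^{\ell}\ :\ \|f\|_\infty\le2B\Big\}.$$

Here $B$ is the bound in Assumption 1 below. For $\alpha\le1$ the activation is the ReLU. With this class, (2) is a convex problem.

### 3.3 Ensemble model

To obtain the faster rates, we let the evaluating subset choose the features. Split the sample into $\mathscr I_1,\mathscr I_2,\mathscr I_3$, each of size at least $\lfloor n/3\rfloor$.

For a finite-dimensional space $V$ of functions on $Q$ and a subset $\mathscr I$, define

$$\mathrm{LS}(V,\mathscr I)(x)=v_x(x),\qquad v_x\in\operatorname*{argmin}_{v\in V}\Big\{\sum_{i\in\mathscr I}(Y_i-v(X_i))^2+v(x)^2\Big\}.$$

This is the unpenalized Vovk–Azoury–Warmuth rule. The value $v_x(x)$ does not depend on the choice of minimizer. Define also the operator

$$\hat A:L^2[0,D]\to L^2(Q),\qquad \hat A\gamma(x)=\frac1{n_2}\sum_{j\in\mathscr I_2}\gamma(|x-X_j|)Y_j,$$

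where both spaces carry Lebesgue measure.

Let $J=\lceil\log_2n\rceil$. For each $K\in\{2,4,\dots,2^J\}$, carry out the following steps.

1. Put $N=K^2$ if $d\ge2$, and $N=K^{1+\log_2K}$ if $d=1$. Let $W$ be the orthogonal complement of $\mathcal P_K$ in $\mathcal P_N$.
2. Let $W_K\subset W$ be spanned by $K$ leading right singular vectors of $\hat A|_W$, with ties resolved measurably.
3. Put $V_K=\hat A(\mathcal P_K\oplus W_K)$ and $\hat h_K=\mathrm{LS}(V_K,\mathscr I_1)$.

The final estimator is

$$\hat h_{\rm Ens}=\mathrm{LS}\big(\operatorname{span}\{\hat h_2,\hat h_4,\dots,\hat h_{2^J}\},\mathscr I_3\big).$$

It is again a weighted average of the form (3), with a radial profile that depends on the query point.

## 4 Theory

Fix $\alpha,\lambda>0$ and $B>1$.

**Assumption 1.** *There is a function $g$ on $[0,D]$ with $\|g\|_\infty\le B$ and $[g]_\alpha\le\lambda$ such that (1) holds for $\mu$-almost every $x$.*

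**Assumption 2.** *The measure $\mu$ has a Lebesgue density $p$.*

**Assumption 3.** *$|Y|\le B$, and $\operatorname{Var}(Y\mid X)$ is constant.*

These follow from the regression model and Assumptions 1–4 of Xu et al. [2024]. Conversely, for $\alpha\le1$, the distributions in our lower bounds satisfy all of their hypotheses.

### 4.1 Approximation

We use the classical Jackson theorems for polynomials (DeVore and Lorentz [1993, Chapter 7]) and splines (de Boor [2001, Chapter XII]).

**Lemma 1.** *A function $g$ on $[0,D]$ is within uniform distance $C_\alpha[g]_\alpha(D/K)^\alpha$ of a spline of degree $\lceil\alpha\rceil$ with simple knots at the multiples of $D/K$. If $K\ge\lceil\alpha\rceil$, the same bound holds for its uniform distance to $\mathcal P_K$.*

### 4.2 Regression with an arbitrary design

Write $Tf(x)=\mathbb E[f(X,x)Y]$. We first give an oracle inequality for Adank that has no logarithmic factor.

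**Proposition 1.** *Let $|Y|\le B$. Let $\mathcal F$ be a nonempty compact subset of an $m$-dimensional space of continuous kernels on $Q\times Q$, with $\|f\|_\infty\le M$ on $\mathcal F$. Then the estimator (2)–(3) satisfies*

$$R(\hat h)\le C_{B,M}\Big(\inf_{f\in\mathcal F}\|Tf-h_0\|_\mu^2+\frac m{n_1}+\frac1{n_2}\Big).$$

Put $\rho=\min\{1,(\sqrt d/n)^{\alpha/(2\alpha+1)}\}$.

**Theorem 1.** *Suppose Assumption 1 holds and $|Y|\le B$. Let $K=\lceil n\rho^2\rceil$, $n_1\ge n/2$ and $n_2\ge n^{2\alpha/(2\alpha+1)}/3$. Then Adank with the class $\mathcal F_K$ satisfies*

$$R(\hat h)\le C\rho^2,$$

*where $C$ depends only on $\alpha,\lambda,B$.*

### 4.3 Regression with a bounded design density

**Assumption 4.** *The measure $\mu$ has a density $p$ which, extended by zero to $\mathbb R^d$, satisfies $\|p\|_\infty\le L$ and $\|p\|_{(\beta)}\le L$, where $\beta\ge0$.*

Every bounded density satisfies this with $\beta=0$ and some $L$. The uniform density satisfies it with $\beta=1/2$. Indeed, $|\mathfrak F1_Q(\xi)|\le\prod_k\min(1,2/|\xi_k|)$, and $|\xi|\ge t$ forces $|\xi_k|\ge t/\sqrt d$ for some $k$.

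**Theorem 2.** *Suppose Assumption 1 holds and $\mathbb E(Y^2\mid X)\le B^2$. Then $R(\hat h_{\rm Ens})\le Cn^{-2\alpha/(2\alpha+1)}$. If Assumption 4 also holds, then*

$$R(\hat h_{\rm Ens})\le Cn^{-s/(s+1)},\qquad s=2\alpha+2\beta+d.$$

*The constants depend only on $d,\alpha,\lambda,B$ and, in the second bound, on $\beta,L$.*

The proof shows that $2K$ features leave a squared bias of order $K^{-s}$, apart from a nearly parametric term. The smoothness of $g$ contributes $2\alpha$ to this exponent. Iterating (1) transfers the smoothness of $p$ to $h_0p$, which contributes $2\beta$. Spherical averaging contributes $d-1$, and the choice of singular vectors contributes the last unit.

### 4.4 Lower bounds

Let $\mathscr M$ be the set of laws of $(X,Y)$ that satisfy Assumptions 1–3. Let $\mathscr M_{\beta,L}\subset\mathscr M$ consist of those that also satisfy Assumption 4, and $\mathscr M_U\subset\mathscr M$ of those with $X$ uniform on $Q$.

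**Theorem 3.** *With infima taken over all estimators, the following hold for every $n$.*

*(a) $\inf_{\hat h}\sup_{\mathscr M}R(\hat h)\ge c\rho^2$, where $c>0$ depends only on $\alpha,\lambda,B$.*

*(b) For $\beta\ge0$ and $L\ge L_0(d,\beta)$, $\inf_{\hat h}\sup_{\mathscr M_{\beta,L}}R(\hat h)\ge cn^{-s/(s+1)}$.*

*(c) $\inf_{\hat h}\sup_{\mathscr M_U}R(\hat h)\ge cn^{-(2\alpha+d+1)/(2\alpha+d+2)}$.*

*In (b) and (c), the constant $c>0$ may also depend on $d$ and $\beta$.*

Theorems 1–3 together prove every rate in the last column of Table 1. The main difficulty in Theorem 3 is that each alternative must solve (1) exactly. We achieve this with a Neumann series, keeping the design fixed across the alternatives.

## 5 Conclusion

We have determined the minimax risk in the radial model of Xu et al. [2024]. Their bound is optimal up to logarithms only when $d=1$. For arbitrary designs the correct exponent is free of $d$, and for bounded densities it tends to one as $d$ grows. For example, when $\alpha=1$ and $d=20$, the exponent $1/11$ becomes $2/3$ in general and $23/24$ for the uniform design. These rates also show that (1) is a strong restriction on a regression function. We have not optimized the dependence on $d$ of the constants in Theorem 2, or the cost of computing the singular vectors.

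## References

K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

H. Bahouri, J.-Y. Chemin, and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

C. de Boor. *A Practical Guide to Splines*. Springer, revised edition, 2001.

R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64, 2002.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

E. Magnani, E. De Vito, P. Hennig, and L. Rosasco. Learning convolution operators on compact Abelian groups. arXiv:2501.05279, 2025.

T. Mao, Z. Shi, and D.-X. Zhou. Theory of deep convolutional neural networks III: approximating radial functions. arXiv:2107.00896, 2021.

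R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48, 2020.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 1967.

E. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711, 2015.

A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

J. Wang, F. Lu, and Y. Yu. When rough data helps: a phase transition in convergence rates for kernel recovery in integral operators. arXiv:2606.17672, 2026.

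X. Wang, I. Seroussi, and F. Lu. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852, 2023.

S. Xu, Z. Yu, and Y. Zhong. On adaptive kernel learning for nonparametric regression, classification and beyond. Preprint, January 2024.

S. Zhang, X. Wang, and F. Lu. Minimax rates for learning kernels in operators. arXiv:2502.20368, 2025.

S. Zucker, X. Wang, F. Lu, and I. Seroussi. Minimax rates for learning pairwise interactions in attention-style models. arXiv:2510.11789, 2025.

## Appendix

The constants in $\lesssim$ and $\gtrsim$ depend only on the parameters allowed in the result being proved.

### A Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Let $\mathbb P_n$ and $\|\cdot\|_n$ be the empirical mean and norm on $\mathscr I_1$, and let $\mathbb P$ be the population mean. Put $\epsilon_i=Y_i-h_0(X_i)$ and

$$\zeta_{ij}(f)=f(X_j,X_i)Y_j-Tf(X_i),\qquad \Delta_i(f)=\frac1{n_1}\sum_{j\in\mathscr I_1}\zeta_{ij}(f),$$

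$$S=\sup_{f\in\mathcal F}\|\Delta(f)\|_n,\qquad U=\sup_{f\in\mathcal F}|\mathbb P_n\,\epsilon\Delta(f)|.$$

*Step 1: the second-order terms.* Restrict the kernels to $(\operatorname{supp}\mu)^2$, and choose an $L^2(\mu\otimes\mu)$-orthonormal basis $(f_k)$ of their span. It has at most $m$ elements, and the coefficient vector of each $f\in\mathcal F$ has Euclidean norm at most $M$.

Given $(X_i,Y_i)$, the variables $\zeta_{ij}(f_k)$ with $j\ne i$ are independent and centered. Also $\mathbb E\zeta_{ij}(f_k)^2\le B^2$. Hence

$$\mathbb E\Big(\sum_{j\ne i}\zeta_{ij}(f_k)\Big)^2\le n_1B^2.$$

For $i\ne j$, the product $\epsilon_i\zeta_{ij}(f_k)$ is centered given either of its two observations. Products indexed by different unordered pairs are therefore uncorrelated. Since $\mathbb E(\epsilon_i^2\mid X_i)\le B^2$,

$$\mathbb E\Big(\sum_{i}\sum_{j\ne i}\epsilon_i\zeta_{ij}(f_k)\Big)^2\le2n_1^2B^4.$$

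Apply Cauchy–Schwarz in $k$, and bound the diagonal terms using $|\zeta_{ii}(f)|\le2MB$. This gives

$$\mathbb ES^2\lesssim m/n_1,\qquad \mathbb EU\lesssim\sqrt m/n_1.\tag{4}$$

*Step 2: the basic inequality.* Fix $f_*\in\mathcal F$. Put

$$b=\|Tf_*-h_0\|_n,\qquad \hat u=T(\hat f-f_*),\qquad e(f)=\|Tf+\Delta(f)-h_0\|_n.$$

Expanding the squares in (2) gives $e(\hat f)^2\le e(f_*)^2+2\mathbb P_n\epsilon\hat u+4U$. Moreover, $e(f_*)\le b+S$ and $\|\hat u\|_n\le e(\hat f)+b+S$. Therefore

$$\mathbb P_n(\hat u^2-6\epsilon\hat u)\le9b^2+9S^2+12U.$$

Since $\mathbb P(u^2-6\epsilon u)=\|u\|_\mu^2$ for every bounded $u$, it follows that

$$\tfrac12\|\hat u\|_\mu^2\le9b^2+9S^2+12U+Z,\tag{5}$$

where

$$Z=\sup_{u\in T(\mathcal F-f_*)}\Big\{(\mathbb P-\mathbb P_n)(u^2-6\epsilon u)-\tfrac12\|u\|_\mu^2\Big\}.$$

*Step 3: the first-order term.* Let $\sigma_i$ be independent uniform signs. The contraction inequality of Meir and Zhang [2003] states that, for $\Lambda$-Lipschitz maps $\phi_i$ and any offset $c(u)$ not depending on the signs,

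$$\mathbb E_\sigma\sup_u\Big\{c(u)+\sum_i\sigma_i\phi_i(u(X_i))\Big\}\le\mathbb E_\sigma\sup_u\Big\{c(u)+\Lambda\sum_i\sigma_iu(X_i)\Big\}.$$

On $|t|\le2MB$, the map $t\mapsto t^2-6\epsilon_it$ is Lipschitz with $\Lambda=4MB+12B$. Symmetrization followed by contraction gives

$$\mathbb EZ\le2\,\mathbb E\sup_u\Big\{\Lambda\,\mathbb P_n\sigma u-\tfrac14\|u\|_\mu^2\Big\}\le\frac{2\Lambda^2m}{n_1}.$$

For the last inequality, enlarge the index set to its span and take an $L^2(\mu)$-orthonormal basis $(u_k)$. The supremum then equals $\Lambda^2\sum_k(\mathbb P_n\sigma u_k)^2$.

*Step 4: evaluation.* We have $\mathbb Eb^2=\|Tf_*-h_0\|_\mu^2$. So (4), (5) and Step 3 give

$$\mathbb E\|T\hat f-h_0\|_\mu^2\lesssim\|Tf_*-h_0\|_\mu^2+m/n_1.$$

Given the training subset, $\hat h(x)$ has mean $T\hat f(x)$ and variance at most $M^2B^2/n_2$. ∎

**Proof of Theorem 1.** If $D>n$, then $\rho=1$, and the claim follows from $|\hat h|\le2B^2$. Suppose $D\le n$. Then $n\rho^2\ge1$, and

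$$K\le2n\rho^2,\qquad (D/K)^\alpha\le\rho,\qquad 1/n_2\le3\rho^2.$$

The $K+\ell$ units of $\mathcal F_K$ span the splines of Lemma 1. Let $\delta=C_\alpha\lambda(D/K)^\alpha$. If $\delta\le B$, the spline approximating $g$ is bounded by $2B$. If $\delta>B$, the zero function is within $\delta$ of $g$. In both cases some $f\in\mathcal F_K$ has $\|Tf-h_0\|_\mu\le B\delta\lesssim\rho$. Apply Proposition 1 with $m=K+\ell$ and $M=2B$. ∎

### B Proof of Theorem 2

The first lemma is a version of the argument of Forster and Warmuth [2002].

**Lemma 2.** *Let $\mathbb E(Y^2\mid X)\le B^2$, and let $V$ be a fixed space of measurable functions of dimension at most $m$. Then*

$$R(\mathrm{LS}(V,\mathscr I))\le2\inf_{v\in V}\|v-h_0\|_\mu^2+\frac{4B^2m}{|\mathscr I|+1}.$$

*Proof.* Add an independent observation, so that there are $k=|\mathscr I|+1$ in total. Let $\mathbf y=(Y_i)$ and $\mathbf h=(h_0(X_i))$. Let $H$ be the orthogonal projection of $\mathbb R^k$ onto $\{(v(X_i))_i:v\in V\}$.

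The prediction at $X_i$ from the other observations is $(H\mathbf y)_i-H_{ii}Y_i$. By exchangeability, the risk is at most

$$\frac2k\,\mathbb E\Big(|H\mathbf y-\mathbf h|^2+\sum_iH_{ii}^2Y_i^2\Big).$$

Condition on the predictors. For each $v\in V$, the first term has mean at most $\sum_i(v-h_0)^2(X_i)+B^2\operatorname{tr}H$. The second has mean at most $B^2\operatorname{tr}H$, because $0\le H_{ii}\le1$. Finally, $\operatorname{tr}H\le m$. ∎

In Lemmas 3–5 we assume all hypotheses of the second bound in Theorem 2. Note that $|h_0|\le B$. Put $\nu=h_0p$ and $\tau=d-1+2\beta$, so that $s=2\alpha+\tau+1$. Define

$$A:L^2[0,D]\to L^2(Q),\qquad A\gamma(x)=\int_Q\gamma(|x-y|)\nu(y)\,dy.$$

Then $\mathbb E\hat A\gamma=A\gamma$, and $h_0=Ag$ holds $\mu$-almost everywhere.

**Lemma 3.** *$\|\nu\|_{(\beta)}\lesssim1$.*

*Proof.* Let $a=\min(\alpha,1)$. Extend $g$ by $g(r)=g(D)(1+D-r)_+$ for $r>D$, and set $G(z)=g(|z|)$. This function has bounded support and bounded $a$-Hölder norm. For $\alpha>1$, this uses the fact that $\|g\|_\infty$ and $[g]_\alpha$ control $\|g'\|_\infty$ on $[0,D]$. Comparing $G$ with its translate by $\pi\xi/|\xi|^2$ gives $|\mathfrak FG(\xi)|\lesssim(1+|\xi|)^{-a}$.

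Consequently, $\bar h=G*\nu$ satisfies

$$\|\bar h\|_\infty\le B^2,\qquad \|\bar h\|_{(t+a)}\lesssim\|\nu\|_{(t)}\quad(t\ge0).$$

By (1), $\nu=\bar hp$ almost everywhere on $\mathbb R^d$. For $t>0$, the Besov product inequality (Bahouri et al. [2011, Chapter 2]) states that

$$\|uv\|_{(t)}\le C_{t,d}\big(\|u\|_\infty\|v\|_{(t)}+\|u\|_{(t)}\|v\|_\infty\big).$$

If $\beta>0$, it follows that $\|\nu\|_{(\min(t+a,\beta))}\lesssim1+\|\nu\|_{(t)}$. We have $\|\nu\|_{(0)}\lesssim1$ because $|\nu|\le BL1_Q$. Iterating $\lceil\beta/a\rceil$ times proves the lemma. ∎

**Lemma 4.** *For $K\ge1$, the Hilbert–Schmidt norm satisfies $\|A(I-P_K)\|_{\rm HS}^2\lesssim K^{-\tau}$.*

*Proof.* Put $k_0=(d-1)/2$ and

$$\varphi(t)=\int_{S^{d-1}}\cos(t\omega_1)\,d\omega,\qquad b_t(r)=r^{d-1}\varphi(rt).$$

The Fourier transform of a smooth density on the sphere is $O((1+|\xi|)^{-k_0})$ (Stein [1993, Chapter VIII]). Hence $|\varphi^{(j)}(t)|\le C_{j,d}(1+t)^{-k_0}$ for all $j\ge0$. For $d=1$ this is immediate.

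We claim that for each integer $q\ge0$,

$$\sup_{0\le r\le D}|b_t^{(q)}(r)|\le C_{q,d}(1+t)^{q-k_0}.\tag{6}$$

This is clear for $t\le1$. For $t>1$, Leibniz's rule gives terms bounded by multiples of

$$r^{d-1-j}\,t^{q-j}(1+rt)^{-k_0},\qquad 0\le j\le\min(q,d-1).$$

Bound the last factor by $(rt)^{-(k_0-j)_+}$. The resulting power of $r$ is nonnegative, and that of $t$ is at most $q-k_0$. This proves (6).

Fix an integer $q>\tau/2$. By Lemma 1 and (6), used at orders $0$ and $q$,

$$\|(I-P_K)b_t\|_2^2\lesssim(1+t)^{-(d-1)}\min\Big\{1,\Big(\frac{1+t}K\Big)^{2q}\Big\}.\tag{7}$$

When $K<q$, the bound at order $0$ already gives (7).

Let $(e_k)_{k\ge0}$ be the orthonormal Legendre basis of $L^2[0,D]$. In polar coordinates, the Fourier transform of $e_k(|z|)1_{\{|z|\le D\}}$ is $\langle e_k,b_{|\xi|}\rangle$. The convolution of this function with $\nu$ agrees with $Ae_k$ on $Q$. By Plancherel's and Parseval's identities,

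$$\sum_{k\ge K}\|Ae_k\|_{L^2(Q)}^2\le(2\pi)^{-d}\int|\mathfrak F\nu(\xi)|^2\,\|(I-P_K)b_{|\xi|}\|_2^2\,d\xi.$$

Now use (7) and Lemma 3. The region $1+|\xi|\ge K$ contributes $O(K^{-\tau})$. Each shell $2^j\le1+|\xi|<2^{j+1}$ with $1\le2^j<K$ contributes $O(K^{-2q}2^{j(2q-\tau)})$. Since $2q>\tau$, these terms sum to $O(K^{-\tau})$. ∎

**Lemma 5.** *For each $K\in\{2,4,\dots,2^J\}$,*

$$\mathbb E\inf_{v\in V_K}\|v-h_0\|_\mu^2\lesssim K^{-s}+\frac{(\log n)^2}n.$$

*Proof.* Let $\mathcal E$ be the operator norm of $\hat A-A$ on $\mathcal P_N$. The operator $\hat A$ is the average of the independent operators $A_j\gamma=Y_j\gamma(|\cdot-X_j|)$. Polar coordinates give $\|A_j\|^2\le|S^{d-1}|D^{d-1}Y_j^2$.

For fixed Hermitian $k\times k$ matrices $H_j$, Tropp [2015, Theorem 4.1] gives

$$\mathbb E\Big\|\sum_j\sigma_jH_j\Big\|^2\le(1+2\lceil\log k\rceil)\Big\|\sum_jH_j^2\Big\|.$$

Symmetrize $\hat A-A$ and condition on the data. The ranges of the $A_j|_{\mathcal P_N}$ span a space of dimension at most $n_2N$. So the inequality applies to their Hermitian dilations with $k\le(n_2+1)N$, and

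$$\mathbb E\mathcal E^2\lesssim\frac{\log(nN)}{n_2}\lesssim\frac{(\log n)^2}n.\tag{8}$$

Let $s_{K+1}$ denote the $(K+1)$-th singular value, taken as zero if it does not exist. Weyl's inequality and Lemma 4 give

$$s_{K+1}(\hat A|_W)\le s_{K+1}(A|_W)+\mathcal E\le\frac{\|A(I-P_K)\|_{\rm HS}}{\sqrt{K+1}}+\mathcal E\lesssim K^{-(\tau+1)/2}+\mathcal E.\tag{9}$$

Let $w=(P_N-P_K)g$, and let $w'$ be its orthogonal projection onto $W_K$. By Lemma 1,

$$\|w-w'\|_2\le\|(I-P_K)g\|_2\lesssim K^{-\alpha},\qquad \|(I-P_N)g\|_2\lesssim N^{-\alpha}.$$

The function $v=\hat A(P_Kg+w')$ belongs to $V_K$, and

$$v-Ag=(\hat A-A)P_Ng-A(I-P_N)g-\hat A(w-w').$$

Bound the three terms by (8), Lemma 4 and (9), respectively. The last bound applies because $w-w'\in W$ is orthogonal to $W_K$. We obtain

$$\mathbb E\|v-Ag\|_{L^2(Q)}^2\lesssim\frac{(\log n)^2}n+N^{-(s-1)}+K^{-s}.$$

If $d\ge2$, then $s\ge2$, so $N^{-(s-1)}=K^{-2(s-1)}\le K^{-s}$. If $d=1$, then $s>1$, so $(1+\log_2K)(s-1)\ge s$ for all but boundedly many $K$. In both cases $N^{-(s-1)}\lesssim K^{-s}$. Finally, $\|v-h_0\|_\mu^2\le L\|v-Ag\|_{L^2(Q)}^2$. ∎

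**Proof of Theorem 2.** Apply Lemma 2 on $\mathscr I_3$ given the other two subsets, and then on $\mathscr I_1$ given $\mathscr I_2$. For every candidate $K$,

$$R(\hat h_{\rm Ens})\lesssim\mathbb E\inf_{v\in V_K}\|v-h_0\|_\mu^2+\frac{K+\log n}n.\tag{10}$$

Under Assumption 4, use Lemma 5 and take $K$ within a factor two of $n^{1/(s+1)}$. Since $(\log n)^2\lesssim K$, the right side of (10) is $O(n^{-s/(s+1)})$.

For arbitrary $\mu$, Lemma 1 gives $\gamma\in\mathcal P_K$ with $\|\gamma-g\|_\infty\lesssim K^{-\alpha}$, where we take $\gamma=0$ if $K<\lceil\alpha\rceil$. Then $\hat A\gamma\in V_K$, and

$$\mathbb E\|\hat A\gamma-h_0\|_\mu^2\le B^2\|\gamma-g\|_\infty^2+B^2\|\gamma\|_\infty^2/n_2\lesssim K^{-2\alpha}+1/n.$$

Take $K$ within a factor two of $n^{1/(2\alpha+1)}$ in (10). ∎

### C Proof of Theorem 3

#### C.1 Reduction to a quadratic form

Fix an absolutely continuous design $\mu$ and smooth functions $\gamma_1,\dots,\gamma_m$ compactly supported in $(0,D)$. For $\theta\in\mathbb R^m$, put

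$$\gamma_\theta=\sum_j\theta_j\gamma_j,\qquad E_\theta u(x)=\int\gamma_\theta(|x-y|)u(y)\,d\mu(y).$$

Let $\eta=\min\{1/64,(B-1)/4\}$.

**Lemma 6.** *Let $m\ge4$ and $0<\kappa\le1/50$. Suppose that*

*(i) $\|\gamma_\theta\|_\infty\le\eta$ and $[\gamma_\theta]_\alpha\le\lambda/2$ for $\theta\in[-1,1]^m$;*

*(ii) $\|E_\theta1\|_\mu^2\ge\kappa|\theta|^2/n$ for all $\theta\in\mathbb R^m$.*

*Then every estimator has risk at least $c\kappa m/n$ at some law in $\mathscr M$ with design $\mu$, where $c>0$ is absolute.*

*Proof. Step 1: a packing.* Write $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta=\|E_\theta1\|_\mu^2$ and $\delta^2=\kappa m/(9n)$. Let $\vartheta=\delta m^{-1/2}\Sigma^{-1/2}Z$, where $Z$ is standard normal in $\mathbb R^m$. By (ii), each coordinate of $\vartheta$ has variance at most $1/9$.

For a centered Gaussian vector, the probability of a symmetric box is at least the product of the marginal probabilities (Šidák [1967]). So $\vartheta\in[-1,1]^m$ with probability at least $0.99^m$. By Gaussian concentration,

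$$\Pr(\|\vartheta\|_\Sigma>2\delta)=\Pr(|Z|>2\sqrt m)\le e^{-m/2}\le0.61^m.$$

Thus $\Omega=\{\theta\in[-1,1]^m:\|\theta\|_\Sigma\le2\delta\}$ has probability at least $0.99^m-0.61^m\ge0.9^m$.

The Euclidean unit ball has volume at most $(2\pi e/m)^{m/2}$, and the density of $Z$ is at most $(2\pi)^{-m/2}$. Each $\|\cdot\|_\Sigma$-ball of radius $\delta/4$ therefore has probability at most $(\sqrt e/4)^m\le0.42^m$. It follows that a maximal $\delta/4$-separated set $\Theta\subset\Omega$ has at least $2^m$ elements.

*Step 2: exact solutions of (1).* For $\theta\in\Theta$, the operator $E_\theta$ has norm at most $\eta$ on both $C(Q)$ and $L^2(\mu)$. Define

$$u_\theta=\sum_{k\ge0}E_\theta^k1,\qquad g_\theta=\gamma_\theta+\Big(\int u_\theta\,d\mu\Big)^{-1},\qquad h_\theta=u_\theta/4.$$

Then $\|u_\theta-1\|_\infty\le2\eta$. Hence $\|g_\theta\|_\infty\le1+4\eta\le B$ and $[g_\theta]_\alpha\le\lambda/2$. Moreover,

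$$\int g_\theta(|x-y|)h_\theta(y)\,d\mu(y)=\tfrac14\big(E_\theta u_\theta(x)+1\big)=h_\theta(x).\tag{11}$$

The terms with $k\ge2$ satisfy $\|u_\theta-1-E_\theta1\|_\mu\le2\eta\|\theta\|_\Sigma\le\delta/16$. So, for distinct $\theta,\theta'\in\Theta$,

$$\delta/32\le\|h_\theta-h_{\theta'}\|_\mu\le5\delta/4.$$

*Step 3: testing.* Let $X\sim\mu$. Given $X$, let $Y$ equal $\pm1$ with probabilities $(\frac12+h_\theta^2\pm h_\theta)/2$, and $0$ with probability $\frac12-h_\theta^2$. The conditional mean is $h_\theta$ and the conditional variance is $1/2$. By (11), this law belongs to $\mathscr M$.

The values of $h_\theta$ lie in $[1/5,1/3]$. On this interval, all three probabilities are at least $1/8$ and are $1$-Lipschitz in $h_\theta$. Bounding the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence, we find that any two of the sample laws have divergence at most

$$24n\|h_\theta-h_{\theta'}\|_\mu^2\le38n\delta^2\le m/10.$$

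By Fano's inequality, every test among them has average error at least

$$1-\frac{m/10+\log2}{m\log2}>\frac12.$$

The maximal risk is therefore at least $\frac12(\delta/64)^2$. ∎

For $\alpha\le1$, the factor $1/2$ in (i) makes $(x,y)\mapsto g_\theta(|x-y|)$ Hölder with constant $\lambda$ on $[0,1]^{2d}$. Also, $g_\theta$ extends by a constant to $[0,2\sqrt d]$. These laws thus satisfy the hypotheses of Xu et al. [2024] as stated there.

#### C.2 The perturbations

Let $r_0=1/50$. Let $\psi$ be the $d$-th derivative of a nonzero smooth function compactly supported in $(0,1)$. For an amplitude $a>0$, put

$$\gamma_j(r)=a\,\psi(2mr/r_0-m-j+1)\quad(1\le j\le m),\qquad \Gamma_\theta(z)=\gamma_\theta(|z|).$$

The $\gamma_j$ have disjoint supports in $(r_0/2,r_0)$, and $\psi$ is orthogonal to polynomials of degree less than $d$. Scaling and polar coordinates give, for all $\theta$,

$$\int\Gamma_\theta=0,\qquad \|\Gamma_\theta\|_2^2\gtrsim\frac{a^2|\theta|^2}m,\qquad \|\nabla\Gamma_\theta\|_2\le C_1m\|\Gamma_\theta\|_2,\tag{12}$$

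where $C_1$ depends only on $d$. For $\theta\in[-1,1]^m$, we also have $\|\gamma_\theta\|_\infty\lesssim a$ and $[\gamma_\theta]_\alpha\lesssim am^\alpha$.

We shall twice use the following consequence of Plancherel's identity and Markov's inequality:

$$\|\nabla F\|_2\le t\|F\|_2\quad\Longrightarrow\quad\int_{|\xi|\le2t}|\mathfrak FF|^2\ge\tfrac34(2\pi)^d\|F\|_2^2.\tag{13}$$

#### C.3 Proof of (a)

Take the functions of C.2 for dimension one, so that their constants are free of $d$, and use the kernels $r\mapsto\gamma_j(r/D)$. Set $m=\lceil4n\rho^2\rceil\le5n\rho^2$ and $a=c_1\rho$. Since $\rho^{2\alpha+1}\le(D/n)^\alpha$, we have $a(m/D)^\alpha\le5^\alpha c_1$. So (i) holds when $c_1$ is small.

First consider $X_0=(\mathsf T,\dots,\mathsf T)$, where $\mathsf T$ equals $1/2$ with probability $1/2$ and is otherwise uniform on $[0,1]$. Distances between such points are $D|t-t'|$. For $|t-1/2|\le r_0$, the uniform component integrates to zero by (12). Hence, for this design,

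$$E_\theta1(t,\dots,t)=\tfrac12\Gamma_\theta(t-1/2),\qquad \mathbb E\big(E_\theta1(X_0)\big)^2\ge\tfrac18\|\Gamma_\theta\|_2^2\gtrsim\frac{|\theta|^2}n.$$

Now replace $X_0$ by $(1-\varepsilon)X_0+\varepsilon X'$, where $X'$ is independent and uniform on $Q$. This design is absolutely continuous. The kernels are uniformly continuous, so its matrix $\Sigma$ converges to that of $X_0$ as $\varepsilon\to0$. For small $\varepsilon$, (ii) therefore holds with $\kappa$ depending only on $\alpha,\lambda,B$. Lemma 6 gives a lower bound of order $m/n\ge\rho^2$. ∎

#### C.4 Proofs of (b) and (c)

In (c), put $\beta=1/2$. In both cases take $m=\lceil4n^{1/(s+1)}\rceil$ and $a=c_1m^{-\alpha}$, with $c_1$ small enough for (i). It suffices to show, for an admissible design, that

$$\|E_\theta1\|_\mu^2\gtrsim m^{-d-2\beta}\|\Gamma_\theta\|_2^2\quad\text{for all }\theta.\tag{14}$$

Indeed, (12) then gives $\|E_\theta1\|_\mu^2\gtrsim m^{-s-1}|\theta|^2\gtrsim|\theta|^2/n$. Lemma 6 yields a lower bound of order $m/n\ge n^{-s/(s+1)}$.

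**The design for (b).** Let $p_0$ be a smooth density, compactly supported in the interior of $Q$, that equals a constant $c_0>0$ on the ball of radius $0.4$ about the center. Let $x_1,x_2$ be opposite points at distance $0.2$ from the center. Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one for $|x|\le5r_0$ and zero for $|x|\ge6r_0$. Put $\omega=C_1m/(2r_0)$ and $\Phi(x)=\chi(x)e^{i\omega|x|^2}$, and define

$$p(x)=\frac1{z_0}\Big[p_0(x)+\frac{c_0}2m^{-\beta}\big(\operatorname{Re}\Phi(x-x_1)+\operatorname{Im}\Phi(x-x_2)\big)\Big],$$

where $z_0$ normalizes the integral.

The two perturbations have disjoint supports inside the ball. So the bracket lies between $p_0/2$ and $3p_0/2$, and $z_0\in[1/2,3/2]$. Differentiation gives $\|\Phi\|_{H^k}\le C_{k,d}m^k$ for integers $k\ge0$, and interpolation gives $\|\Phi\|_{H^\beta}\le C_{\beta,d}m^\beta$. Thus Assumption 4 holds with a constant $L_0(d,\beta)$.

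Put $F(z)=\Gamma_\theta(z)e^{i\omega|z|^2}$. For $|x|\le4r_0$, the constant part of $p$ integrates to zero against $\Gamma_\theta$, so

$$\begin{aligned}E_\theta1(x_1+x)+iE_\theta1(x_2+x)&=\frac{c_0m^{-\beta}}{2z_0}\int\Gamma_\theta(z)e^{i\omega|x-z|^2}dz\\&=\frac{c_0m^{-\beta}}{2z_0}\,e^{i\omega|x|^2}\,\mathfrak FF(2\omega x).\end{aligned}$$

The function $E_\theta1$ is real, and $p\ge c_0/3$ at these points. Therefore

$$\|E_\theta1\|_\mu^2\gtrsim m^{-2\beta}\omega^{-d}\int_{|\xi|\le8\omega r_0}|\mathfrak FF(\xi)|^2d\xi.$$

By (12), $\|\nabla F\|_2\le(C_1m+2\omega r_0)\|F\|_2=4\omega r_0\|F\|_2$. Since $\|F\|_2=\|\Gamma_\theta\|_2$, (13) gives (14).

**The uniform design in (c).** Put $w(t)=\int_{z_{[1]}\le t}\Gamma_\theta(z)\,dz$, where $z_{[1]}$ is the first coordinate. Since $\Gamma_\theta$ is even and has integral zero, $w$ is odd and supported in $[-r_0,r_0]$.

For $x\in[0,r_0]\times[r_0,1-r_0]^{d-1}$, only one face of $Q$ cuts the support of $\Gamma_\theta(x-\cdot)$. Hence $E_\theta1(x)=w(x_{[1]})$ there, and $\|E_\theta1\|_\mu^2\gtrsim\|w\|_2^2$.

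Next, $it\,\mathfrak Fw(t)=\mathfrak F\Gamma_\theta(t,0,\dots,0)$, and $\mathfrak F\Gamma_\theta$ is radial. Therefore

$$\begin{aligned}\|w\|_2^2&=\frac1\pi\int_0^\infty|\mathfrak F\Gamma_\theta(t,0,\dots,0)|^2\,\frac{dt}{t^2}\\&\ge\frac{(2C_1m)^{-d-1}}{\pi|S^{d-1}|}\int_{|\xi|\le2C_1m}|\mathfrak F\Gamma_\theta(\xi)|^2d\xi\ \gtrsim\ m^{-d-1}\|\Gamma_\theta\|_2^2,\end{aligned}$$

where the last step uses (12) and (13). This is (14) with $\beta=1/2$. ∎
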